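\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\tow}{\mathrm{tow}}
\title{Oblivious reductions from set reconciliation to error correction:
log-star upper and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players hold strings of length $u$ that have at most $n$ non-zero entries
each and differ in at most $k$ positions. Each of them, deterministically and
without any communication, rewrites his string as a short table that
determines it. In how many cells must the two tables differ? If the answer is
$K$, then the strings can be reconciled by any systematic code that corrects
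$K$ errors.

We give an explicit construction with $n$ cells, each holding at most one
key-value pair, and with $K=O(k\log n\cdot\log^*u/\log\log^*u)$. The best
previous bound, $O(k\log n\log u)$, comes from the memoryless worker-task
assignment problem, for which the dependence on $u$ was only known to lie
between $\log^*u$ and $\log u$.

We also show that $K=\Omega(\min(n,k\log^*u))$ for every injective encoding
into at most $2^n$ cells of $O(\log u)$ bits, whatever the cells contain,
provided that $2\le k\le n$ and $\log^*u\ge2\log^*n+10$. In that range, and
for alphabets of size at most $u$, the two bounds are within a factor
$O(1+\log n/\log\log^*u)$ of each other. Finally, suppose that the sender may
first transmit $b\ge8^n$ bits of advice and that
$\Delta=\log^*u-\log^*b\ge6$. For the same range of $k$, alphabets and
tables, the optimum is then $K=\Theta(\min(n,k\Delta))$.
\end{abstract}

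\section{Introduction}

Player $A$ has a string $s$ and player $C$ has a string $t$. Both strings have
length $u$, are over the alphabet $[\sigma]$, and contain at most $n$ non-zero
characters. Their Hamming distance is at most $k$. In \emph{one-way set
reconciliation}, player $A$ sends a single message from which player $C$ has
to recover $s$. One may think of $s$ and $t$ as two sets of key-value pairs,
with keys from a universe that is much larger than the sets.

The problem has algebraic solutions~\cite{MTZ03} and solutions based on
randomized sketches~\cite{GM11,BKW24,KPW26,LXYZ26}.
Belazzougui~\cite{Bel15} showed that it reduces to ordinary error correction.
His Las Vegas reduction turns the sparse strings into tables of $\Theta(n)$
cells that differ in $O(k)$ cells, so that it suffices to send the redundancy
of a systematic code. The tables are those of the hashing scheme
of~\cite{FKS84}, and player $C$ cannot build them on his own. He first needs a
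hash function chosen by player $A$, and he must correct each table before he
can build the next one. It is explained in~\cite{Bel15} why building that
scheme independently on the two sides does not work.

This leaves the question of whether some other representation could be built
independently on the two sides. We call a reduction \emph{oblivious} if the
table is a fixed function of the string. Such a table can be computed before
knowing with whom it will be compared, and any method for dense strings under
the Hamming distance can be applied to it as a black box. The quantity of
interest is the largest number $K$ of cells in which the tables of two strings
at distance at most $k$ can differ. The sorted list of pairs is a poor choice,
since one insertion can shift all of it.

A special case of the question has been studied under a different name.
Tables of exactly $n$ cells with one key per cell are the subject of the
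\emph{memoryless worker-task assignment} problem~\cite{SSDL17,SW20}. Berger,
Kuszmaul, Polak, Tidor and Wein~\cite{BKPTW22} proved by the probabilistic
method that $O(\log n\log u)$ changes per update suffice, and gave an explicit
construction with $\mathrm{polylog}(u)$ changes. Using Ramsey's theorem, they
also showed that all $n$ cells may have to change when $u$ is a tower of
height $\Omega(n)$. They pointed out that this leaves a gap between $\log^*u$
and $\mathrm{polylog}(u)$ in the dependence on the universe, and asked whether
longer tables would help. Kuszmaul~\cite{Kus23} later proved a lower bound of
$\widetilde\Omega(\log n)$ for the problem. These lower bounds assume that
each cell holds a key. The recent lower bound for deterministic
dictionaries~\cite{YZ26} allows arbitrary cell contents, but it relies on fast
lookups, which our tables need not support.

Our main result (Theorem~\ref{thm:main}) is an explicit oblivious reduction
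with $n$ cells and
\[
K=O\left(k\log n\cdot\frac{\log^*u}{\log\log^*u}\right).
\]
It settles the gap of~\cite{BKPTW22} in favour of $\log^*u$, up to a factor
$O(\log n)$ (Corollary~\ref{cor:worker}). The idea is to give every key a name
that is a binary tree. The size of a name depends on the universe only through
$\log^*u$. An insertion creates exactly one new name, and the number of keys
that it renames is at most the size of that name. A sorting network then packs
the names into the first cells of the table.

We next show that a dependence on $\log^*u$ is unavoidable even if the cells
may contain arbitrary $O(\log u)$-bit words, such as sums of keys, and even if
the table has $2^n$ cells (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:oblivious}). The lower bound only takes effect for
extremely large universes. It does imply that no oblivious reduction achieves
the parameters of~\cite{Bel15} for all $n$ and $u$. It also covers reductions
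in which player $A$ first sends $b$ bits of advice, such as a hash function.
For $b\ge8^n$ and $\log^*u-\log^*b\ge6$ we match it up to a constant factor
(Corollary~\ref{cor:tight}).

These results measure the cost of giving up coordination between the players.
The resulting messages are not shorter than those of~\cite{Bel15}.

\section{Preliminaries}

\subsection{Model and Notation}

We write $[a]$ for $\{0,\ldots,a-1\}$ and $d(\cdot,\cdot)$ for the Hamming
distance. Logarithms are in base two, and $\exp^{(i)}$ is the $i$-fold iterate
of $x\mapsto2^x$. We let $\tow(i)=\exp^{(i)}(1)$, and $\log^*x$ is the least
$i$ with $x\le\tow(i)$. Thus $\log^*\lceil\log x\rceil=\log^*x-1$ for every
integer $x\ge2$. In all theorems we assume $n\ge2$, $u\ge\max(n,3)$ and
$\sigma\ge2$.

A \emph{string} is an element of $[\sigma]^u$ with at most $n$ non-zero
entries. It is given as the list of its pairs $(x,s[x])$ with $s[x]\ne0$, in
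any order, and these positions $x$ are its \emph{keys}. Running times are for
a word RAM with words of $\Omega(\log u+\log\sigma)$ bits. As in~\cite{Bel15},
$r(m,K,q)$ denotes the redundancy of a systematic code that corrects $K$
errors in a message of length $m$ over an alphabet of size $q$.

\begin{definition}\label{def:red}
A \emph{reduction} with $m$ cells of $\ell$ bits, $b$ bits of advice and $K$
errors consists of a function $z$ from strings to $\{0,1\}^b$ and, for each
$\zeta\in\{0,1\}^b$, a function $T_\zeta$ from strings to
$(\{0,1\}^\ell)^m$, such that:
\begin{enumerate}
\item the pair $(z(s),T_{z(s)}(s))$ determines $s$;
\item if $d(s,t)\le k$, then $T_{z(s)}(s)$ and $T_{z(s)}(t)$ differ in at most
$K$ cells.
\end{enumerate}
The reduction is \emph{oblivious} if $b=0$.
\end{definition}

The functions may depend on $n$, $u$, $\sigma$ and $k$. Those of our oblivious
reduction will not depend on $k$.

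\subsection{Tools}

Our tables are obtained by renaming the keys several times.

\begin{definition}
A \emph{labeling} $\lambda$ assigns to each set $S$ an injective function
$\lambda_S$ on $S$, whose image we denote by $\lambda(S)$. The insertion of
$x\notin S$ into $S$ is \emph{incremental} if
$\lambda(S)\subset\lambda(S\cup\{x\})$. The unique element of the difference
is then its \emph{new label}. The \emph{cost} of the insertion is the number
of $y\in S$ with $\lambda_S(y)\ne\lambda_{S\cup\{x\}}(y)$.
\end{definition}

The new label need not be the label of $x$. The point of the definition is
that costs add up under composition, instead of multiplying. A property of the
same kind is used in~\cite{BKPTW22} to compose partial assignments.

\begin{lemma}\label{lem:compose}
Suppose that the insertion of $x$ into $S$ is incremental for $\lambda$, with
new label $\nu$ and cost $c$, and that the insertion of $\nu$ into
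$\lambda(S)$ is incremental for $\mu$, with new label $\nu'$ and cost $c'$.
Then the insertion of $x$ into $S$ is incremental for the labeling
$S\mapsto\mu_{\lambda(S)}\circ\lambda_S$, with new label $\nu'$ and cost at
most $c+c'$.
\end{lemma}
\begin{proof}
The set of labels goes from $\mu(\lambda(S))$ to $\mu(\lambda(S)\cup\{\nu\})$,
so it gains exactly $\nu'$. A key whose final label changes either has a new
$\lambda$-label, or has kept a $\lambda$-label whose $\mu$-label changes.
There are $c$ keys of the first kind. There are at most $c'$ of the second,
because $\lambda_S$ is injective.
\end{proof}

We will often split a set of pairs into groups according to one component, and
apply a labeling to the other component separately in each group. An insertion
then concerns one group only, and its cost is the cost in that group.

We need the following result on sorting networks. A layer of a network is a
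set of disjoint pairs of wires $i<j$, each of which puts the smaller of its
two values on wire $i$.\footnote{Every network can be brought to this standard
form without changing its depth~\cite[Section 5.3.4]{Knuth}.}

\begin{lemma}[\cite{AKS83}]\label{lem:aks}
A sorting network with $N$ wires and $O(\log N)$ layers can be constructed in
time polynomial in $N$.
\end{lemma}

The last two tools concern colorings of subsets. A coloring of the $j$-subsets
of an ordered set is \emph{proper} if $\{x_1,\ldots,x_j\}$ and
$\{x_2,\ldots,x_{j+1}\}$ have different colors whenever $x_1<\cdots<x_{j+1}$.
Both lemmata are known, and we recall the proofs in order to fix the
constants. Let $u_0=u$ and $u_{j+1}=\max(1,\lceil\log u_j\rceil)$.

\begin{lemma}[\cite{EH68,CV86}]\label{lem:cv}
For every $j\ge1$, the $j$-subsets of $[u]$ have a proper coloring by strings
of $u_j+3$ bits.
\end{lemma}
\begin{proof}
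For $j=1$, color each element by itself. Given a proper coloring of the
$j$-subsets, consider the colors of the first $j$ and of the last $j$ elements
of a $(j+1)$-subset. Record the first bit position at which they differ, and
the bit of the former color at that position. This coloring is proper, since
two overlapping subsets that record the same position record opposite bits. It
has at most $2(u_j+3)\le8u_j$ colors, and these fit in $u_{j+1}+3$ bits.
\end{proof}

\begin{lemma}[\cite{EH68,FPSS12}]\label{lem:path}
Let $h\ge2$ and $M>\exp^{(h-1)}(h^c)$. If the $(h+1)$-subsets of $[M]$ are
colored with $c$ colors, then there are $r_1<\cdots<r_{2h}$ such that the $h$
sets $\{r_i,\ldots,r_{i+h}\}$, for $1\le i\le h$, have the same color.
\end{lemma}
\begin{proof}
A path of length $L$ and color $\gamma$ is an increasing sequence of $L+h$
elements in which any $h+1$ consecutive elements have color $\gamma$. Suppose
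that no path has length $h$. Give each $h$-subset the vector that lists, for
each color, the greatest length of a path of that color ending with the
subset. This is a proper coloring with at most $h^c$ colors.

From a proper coloring $f$ of the $i$-subsets, with $i\ge2$, define
$g(Y)=\{f(Y\cup\{r\}):r>\max Y\}$ on the $(i-1)$-subsets. For
$r_1<\cdots<r_i$, the color $f(\{r_1,\ldots,r_i\})$ belongs to
$g(\{r_1,\ldots,r_{i-1}\})$ and not to $g(\{r_2,\ldots,r_i\})$, so $g$ is
proper. After $h-1$ such steps the $M$ singletons have distinct colors, out of
$\exp^{(h-1)}(h^c)$. This is a contradiction.
\end{proof}

\section{The reduction}

The table is built in two steps. The first replaces the keys by short names,
and the second maps the names to consecutive cells. Every insertion will be
incremental for both.

\subsection{Naming the keys}

A \emph{tree} is either a leaf $\bullet$ or an ordered pair $(\alpha,\beta)$
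of trees, called its left and right subtrees. The \emph{size} $|\gamma|$ of a
tree $\gamma$ is its number of internal nodes. Its \emph{right height} is the
largest number of right edges on a path from the root to a leaf.

Let $S$ be a non-empty finite set of non-negative integers. A pair $(e,p)$ of
non-negative integers is a \emph{fork} of $S$ if $S$ meets both intervals
\[
[\,2p\cdot2^e,\,(2p+1)2^e)\qquad\mbox{and}\qquad[\,(2p+1)2^e,\,(2p+2)2^e).
\]
In other words, the forks are the branching nodes of the binary trie of $S$.
We call $e$ the level of the fork and $p$ its prefix.

Let $x\in S$ have predecessor $y$ in $S$. Let $e$ be the position of the most
significant bit in which $x$ and $y$ differ, and let
$p=\lfloor x/2^{e+1}\rfloor$. Then $(e,p)$ is a fork, which we call the fork
of $x$. Conversely, every fork is the fork of exactly one key, namely the
smallest key in its second interval. Hence $S$ has $|S|-1$ forks. Let $P_e$ be
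the set of prefixes of the forks at level $e$. Forks at the same level have
disjoint intervals, so
\begin{equation}\label{eq:forks}
\sum_e|P_e|=|S|-1\qquad\mbox{and}\qquad|P_e|\le|S|/2 .
\end{equation}

We define a tree $\tau_S(x)$, the \emph{name} of $x$, by recursion on $|S|$.
The name of $\min S$ is $\bullet$. Every other key $x$ goes through three
stages.
\begin{enumerate}
\item Replace $x$ by its fork $(e,p)$.
\item Group the forks by level and name the prefixes in each group. That is,
replace $(e,p)$ by $(e,\alpha)$, where $\alpha=\tau_{P_e}(p)$.
\item Group the resulting pairs by their second component and name the levels
in each group. That is, let $E_\alpha=\{e:\alpha\in\tau(P_e)\}$ and replace
$(e,\alpha)$ by $\tau_S(x)=(\alpha,\beta)$, where $\beta=\tau_{E_\alpha}(e)$.
\end{enumerate}
The empty set has no names. By~(\ref{eq:forks}) the sets $P_e$ and $E_\alpha$
are smaller than $S$, so the recursion ends. By induction each stage is
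injective, so $\tau$ is a labeling. For example, the keys of $\{0,1,2,3\}$ are
named $\bullet$, $(\bullet,\bullet)$, $(\bullet,(\bullet,\bullet))$ and
$((\bullet,\bullet),\bullet)$.

The two recursive calls make progress in different ways. The one in the second
stage halves the number of keys, and the one in the third stage takes the
logarithm of the universe.\footnote{The most significant differing bit of
consecutive keys is a standard device, used in fusion trees~\cite{FW93} and in
the second level of~\cite{Bel15}. Renaming one coordinate at a time within
groups is in the spirit of the shifting operations
of~\cite{CM95,ARS02}.}

\begin{lemma}\label{lem:insert}
Every insertion is incremental for $\tau$, and its cost is at most the size of
its new label.
\end{lemma}
\begin{proof}
We use induction on $|S|$. An insertion into the empty set has new label
$\bullet$ and cost zero. Now insert $x$ into a non-empty set $S$, and view the
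three stages as labelings in which the minimum always has the label $\bullet$.

Every fork of $S$ is a fork of $S\cup\{x\}$. So the insertion is incremental
for the first stage, and its new label is some fork $(e,p)$. The label of a
key at this stage depends only on the key and its predecessor. Hence only the
successor of $x$ can change its label, and the cost is at most one.

In the second stage, $p$ is inserted into $P_e$ and the other groups do not
change. By induction this insertion is incremental, with some new label
$\alpha$ and cost at most $|\alpha|$. In the third stage, therefore, $e$ is
inserted into $E_\alpha$ and the other groups do not change. By induction this
insertion is incremental too, with some new label $\beta$ and cost at most
$|\beta|$. By Lemma~\ref{lem:compose} the whole insertion is incremental, with
new label $(\alpha,\beta)$ and cost at most
$1+|\alpha|+|\beta|=|(\alpha,\beta)|$.
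\end{proof}

It remains to bound the size of a name. Define the \emph{weight} of a tree by
\[
\wt(\bullet)=1,\qquad
\wt((\alpha,\beta))=\max\bigl(2\,\wt(\alpha),\ \wt(\alpha)\wt(\beta)+1\bigr).
\]

\begin{lemma}\label{lem:weight}
For every $v\ge1$ and $S\subseteq[v]$, each name in $\tau(S)$ has weight at
most $|S|$ and right height at most $\log^*v$.
\end{lemma}
\begin{proof}
We use induction on $|S|$. Both claims are clear for the name $\bullet$.
Consider a name $(\alpha,\beta)$; its existence implies $v\ge2$. Since
$\beta\in\tau(E_\alpha)$, we have $|E_\alpha|\ge\wt(\beta)$. Every
$e\in E_\alpha$ has $\alpha\in\tau(P_e)$, and so $|P_e|\ge\wt(\alpha)$.
Now~(\ref{eq:forks}) gives $|S|-1\ge\wt(\alpha)\wt(\beta)$ and
$|S|\ge2\,\wt(\alpha)$.

Moreover $P_e\subseteq[v]$ and $E_\alpha\subseteq[\lceil\log v\rceil]$. So
$\alpha$ has right height at most $\log^*v$, and $\beta$ has right height at
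most $\log^*v-1$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $h\ge2$ be an integer. A tree of weight at most $n$ and right height at
most $h$ has size at most $3(h/\log h)\log n$.
\end{lemma}
\begin{proof}
We first note three properties of the weight.

(a) The product of the weights of pairwise disjoint subtrees is at most the
weight of the whole tree. This holds because all weights are at least one and
$\wt((\alpha,\beta))\ge\wt(\alpha)\wt(\beta)$.

(b) We have $|\gamma|\le\wt(\gamma)-1$. Indeed, by induction,
$|(\alpha,\beta)|\le\wt(\alpha)+\wt(\beta)-1\le\wt(\alpha)\wt(\beta)$.

(c) Let $N(\gamma)$ be the number of nodes of $\gamma$ whose left child is
internal. If $\gamma=(\alpha,\beta)$, then $N(\gamma)\le\log\wt(\gamma)-1$.
This is an equality when $\alpha=\beta=\bullet$, and the other cases follow by
induction. If only $\alpha$ is a leaf, then $N(\gamma)=N(\beta)$ and
$\wt(\gamma)\ge\wt(\beta)$. If only $\beta$ is a leaf, then
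$N(\gamma)=N(\alpha)+1$ and $\wt(\gamma)\ge2\,\wt(\alpha)$. If neither is,
then $N(\gamma)=N(\alpha)+N(\beta)+1\le\log(\wt(\alpha)\wt(\beta))-1$.

Call a node \emph{heavy} if its subtree has weight greater than $h$, and
\emph{light} otherwise. Leaves are light, and the parent of a heavy node is
heavy. We count three kinds of internal nodes.

The light ones lie in the maximal light subtrees, which are disjoint. The
function $(x-1)/\log x$ is increasing for $x>1$, so by (b) a subtree of weight
$x\le h$ has size at most $(h/\log h)\log x$. By (a), there are at most
$(h/\log h)\log n$ light internal nodes.

By (c), at most $\log n$ heavy nodes have an internal left child.

Finally, consider the heavy nodes whose left child is a leaf. Call a heavy
node \emph{lowest} if both of its children are light. By (a) there are at most
$\log n/\log h$ lowest nodes. For each of them, take the path from the root to
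its right child. These paths cover all heavy nodes, and a path leaves a heavy
node whose left child is a leaf by the right edge. Each path has at most $h$
right edges, so there are at most $(h/\log h)\log n$ nodes of this kind.

The lemma follows since $h/\log h\ge1$.
\end{proof}

\subsection{Packing the names}

For the second step we use a sorting network in its classical role of a
concentrator, which moves marked items to the first wires.

\begin{lemma}\label{lem:pack}
For every $B\ge1$ there is a labeling $\rho$ of the sets $X\subseteq\{0,1\}^B$
with $|X|\le n$ such that $\rho(X)=[\,|X|\,]$ and every insertion has cost
$O(B+\log n)$.
\end{lemma}
\begin{proof}
First let $X\subseteq[n^2]$, and take the network of Lemma~\ref{lem:aks} with
$n^2$ wires. Put each $x\in X$ on wire $x$. At a pair of wires $i<j$, move the
item from $j$ to $i$ if $j$ is occupied and $i$ is empty, and do nothing
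otherwise. Writing $0$ for an occupied wire and $1$ for an empty one, this is
the action of the network on a binary input. So the items end on the wires
$[\,|X|\,]$.

Each layer is a labeling. Suppose that an item is inserted on one of two
paired wires $i<j$. If the other wire is empty, then the new label is $i$ and
the cost is zero. If it is occupied, then the occupied outputs change from
$\{i\}$ to $\{i,j\}$, and only the other item of the pair can be affected. An
insertion on an unpaired wire affects no other item. So every insertion is
incremental for a layer and costs at most one. By Lemma~\ref{lem:compose}, it
is incremental for the whole network and costs $O(\log n)$.

In the general case, cut each element into $q=\lceil B/\lfloor\log n\rfloor
\rceil$ digits from $[n]$ and append a counter equal to zero. For
$i=q,\ldots,1$, the current labels have the form $(a_1,\ldots,a_i;c)$ with
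$c\in[n]$. Group them by $(a_1,\ldots,a_{i-1})$, and in each group apply the
network to the numbers $a_in+c$. The output wire $c'$ is less than the size of
the group, hence less than $n$, and the label becomes
$(a_1,\ldots,a_{i-1};c')$. The last round has a single group, so its outputs
form the set $[\,|X|\,]$. By Lemma~\ref{lem:compose} the total cost is
$O(q\log n)=O(B+\log n)$.
\end{proof}

\subsection{Sender and receiver protocols}

Let $h=\log^*u$ and $f=\lfloor3(h/\log h)\log n\rfloor$. By
Lemmata~\ref{lem:weight} and~\ref{lem:size}, the keys of a string have names
of size at most $f$. We write a name in preorder, with a $1$ for an internal
node and a $0$ for a leaf, and pad it with zeros to $B=2f+1$ bits. The
preorder code is prefix-free, so distinct names remain distinct. For a set $S$
of at most $n$ keys, let $\pi_S=\rho_{\tau(S)}\circ\tau_S$. This is a
bijection from $S$ to $[\,|S|\,]$.

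Player $A$, whose set of keys is $S$, builds a table $T(s)$ of $n$ cells. He
stores the pair $(x,s[x])$ in cell $\pi_S(x)$ for each $x\in S$ and leaves the
other cells blank. A cell has at most $u\sigma$ possible contents. He then
sends the redundancy of $T(s)$ under a systematic code that corrects $K$
errors.

Player $C$ builds $T(t)$ by the same rule. He appends the redundancy, decodes
to obtain $T(s)$, and reads the pairs of $s$ from its cells.

\subsection{Analysis}

By Lemmata~\ref{lem:compose}, \ref{lem:insert} and~\ref{lem:pack}, an
insertion costs at most $f+O(B+\log n)=O(f)$ for $\pi$. The only cells that
change are those that receive the new key or a key that has moved. So
inserting or deleting a pair changes $O(f)$ cells, and changing the value of a
key changes one cell. We can go from $s$ to $t$ by at most $k$ such
operations, and the number of keys never exceeds $n$ if the deletions are done
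first. Hence $T(s)$ and $T(t)$ differ in $K=O(kf)$ cells.

We now bound the time. Each element of each recursive call in the computation
of $\tau_S$ corresponds to its own node in the name of some key. So the sizes
of all the calls add up to at most $n(2f+1)$. Apart from the recursion, a call
sorts its elements, computes their forks in constant time each~\cite{FW93},
and forms the groups by sorting levels and names of $O(f)$ bits. The packing
has $O(f)$ layers in total. Each of them is simulated on the occupied wires
only, by sorting the items according to their group and their pair of wires.
Once the network is available, the total time is therefore $n\cdot f^{O(1)}$.

\begin{theorem}\label{thm:main}
There is an oblivious reduction with $n$ cells, each blank or holding one
key-value pair, that has
\[
K=O\left(k\log n\cdot\frac{\log^*u}{\log\log^*u}\right)
\]
errors for all $k$ simultaneously. It gives a one-way protocol whose message
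is a redundancy of size $r(n,K,u\sigma)$. After a preprocessing that depends
only on $n$ and takes time $n^{O(1)}$, each player builds his table in
deterministic time $n\cdot(\log n\cdot\log^*u)^{O(1)}$.
\end{theorem}

In the worker-task assignment problem, $n$ workers are assigned to a multiset
of $n$ tasks from $[u]$, as a function of the multiset alone. The
\emph{switching cost} is the largest number of workers whose task changes when
one element of the multiset is replaced. Here $u$ may be less than $n$.

\begin{corollary}\label{cor:worker}
For $n\ge2$ workers and $u\ge3$ tasks there is an explicit assignment with
switching cost $O(\log n\cdot\log^*u/\log\log^*u)$.
\end{corollary}
\begin{proof}
As in~\cite[Lemma 5]{BKPTW22}, number the copies of each task. This turns
multisets into subsets of $[un]$, and a replacement into one deletion and one
insertion. Worker $i$ takes the task in cell $i$. If $u\ge n$ we use $\pi$,
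noting that $\log^*(un)\le\log^*u+1$. If $u<n$, then Lemma~\ref{lem:pack}
alone gives cost $O(\log n)$.
\end{proof}

\section{Lower bound}

The Ramsey arguments of~\cite{SW20,BKPTW22}, like that of~\cite{Yao81}, find a
subset of the universe on which the cell of a key depends only on its rank.
This is not enough when the cells may hold arbitrary words. The subset is so
small that all the keys drawn from it could be encoded in a single cell. We
will instead apply the Ramsey argument to a few \emph{slots}, each of which
can be filled with keys in many ways, and then count the fillings.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$ and $\kappa=\lfloor k/2\rfloor$. Consider a reduction with
$m$ cells of $\ell$ bits, $b$ bits of advice and $K$ errors, and let
\[
h=\min\bigl(\lfloor n/\kappa\rfloor,\ \log^*u-\log^*(n+m+2b)-3\bigr).
\]
If $h\ge2$, then $K\ell\ge\frac12h\kappa\log u$.
\end{theorem}
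\begin{proof}
We only use binary strings with exactly $n$ ones, and identify them with their
sets of keys. Let
\[
Q=n+m+2b,\qquad c=2^{m+2b},\qquad M=\exp^{(h+1)}(Q)+1 .
\]
Since $h\le n$ we have $h^c\le\exp^{(2)}(Q)$, so Lemma~\ref{lem:path} applies
to $h$, $c$ and $M$. By the choice of $h$,
\[
u>\tow(\log^*u-1)\ge\tow(h+2+\log^*Q)\ge\exp^{(h+2)}(Q).
\]
As $h\ge2$ and $Q\ge3$, this gives $\log u>2^{256}$, $M\le2\log u$ and
$Q\le\log\log u$. In particular the number
$V=\lfloor(u-n)/(M\kappa)\rfloor$ is at least $u^{3/4}$.

Set aside a fixed set $F$ of $n-h\kappa$ keys. In the rest of the universe
choose $M\kappa$ disjoint sets of $V$ keys each, and divide them among $M$
slots, $\kappa$ per slot. A \emph{filling} selects one key from each of these
sets, so there are $V^{\kappa M}$ fillings. Given a filling and a set $I$ of
$h$ slots, let $S(I)$ consist of $F$ and the keys selected in the slots of
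$I$. It has exactly $n$ keys.

Fix a filling. For slots $i_0<\cdots<i_h$, let $S=S(\{i_0,\ldots,i_{h-1}\})$
and $S'=S(\{i_1,\ldots,i_h\})$. Let $\Lambda\subseteq[m]$ be the set of cells
in which $T_{z(S)}(S)$ and $T_{z(S)}(S')$ differ. Since $d(S,S')=2\kappa\le k$,
we have $|\Lambda|\le K$. Give $\{i_0,\ldots,i_h\}$ the color
$(z(S),z(S'),\Lambda)$. There are at most $c$ colors.

Lemma~\ref{lem:path} yields slots $r_1<\cdots<r_{2h}$ whose $h$ windows have a
common color $(\zeta,\zeta',\Lambda)$. Let
$S_i=S(\{r_{i+1},\ldots,r_{i+h}\})$ for $0\le i\le h$. The set $S_1$ is the
second set of the first window and the first set of the second window, so
$\zeta=\zeta'$. Thus all the $S_i$ have advice $\zeta$, and any two
consecutive tables $T_\zeta(S_i)$ and $T_\zeta(S_{i+1})$ agree outside
$\Lambda$. It follows that
\begin{equation}\label{eq:agree}
T_\zeta(S_0)\mbox{ and }T_\zeta(S_h)\mbox{ agree outside }\Lambda ,
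\end{equation}
although $S_0$ and $S_h$ use disjoint slots.

Now let the filling vary. There are at most $M^{2h}c$ choices for the slots
and the color. So one choice works for a family of at least
$V^{\kappa M}/(M^{2h}c)$ fillings. A filling in this family can be recovered
from two pieces of data: the keys that it selects outside the slots
$r_{h+1},\ldots,r_{2h}$, and the contents of the cells $\Lambda$ of
$T_\zeta(S_h)$. Indeed, the first piece gives $S_0$. By~(\ref{eq:agree}) the
second then gives all of $T_\zeta(S_h)$. Since $z(S_h)=\zeta$, this table
determines $S_h$, and hence the remaining keys.

The family therefore has at most $V^{\kappa(M-h)}2^{K\ell}$ members. Comparing
the two counts,
\[
K\ell\ \ge\ h\kappa\log V-2h\log M-Q
\ \ge\ \tfrac34h\kappa\log u-5h\log\log u
\ \ge\ \tfrac12h\kappa\log u .
\]
\end{proof}

\begin{corollary}\label{cor:oblivious}
Let $2\le k\le n$ and $\log^*u\ge2\log^*n+10$. Every oblivious reduction with
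at most $2^n$ cells of $O(\log u)$ bits has $K=\Omega(\min(n,k\log^*u))$. If
in addition $\sigma\le u$ and $\log^*u\ge n^{\varepsilon}$ for a constant
$\varepsilon>0$, then Theorem~\ref{thm:main} attains this bound up to a
constant factor.
\end{corollary}
\begin{proof}
We have $\log^*(n+m)\le\log^*n+2$. So the second term in the definition of $h$
is at least $\frac12\log^*u\ge6$, and the first is at least two.
Theorem~\ref{thm:lower} gives the lower bound. For the last claim, the cells
of Theorem~\ref{thm:main} have $O(\log u)$ bits, we have
$\log n/\log\log^*u\le1/\varepsilon$, and two tables of $n$ cells differ in at
most $n$ cells.
\end{proof}

\section{Improved reduction with advice}

We finally show that Theorem~\ref{thm:lower} is tight once the advice may be
exponential in $n$. When $u$ is large, such advice is still far shorter than
one key. The construction colors sets of keys in the manner of the type graphs
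studied in~\cite{AKRR17}. We make no claim about its running time.

\begin{theorem}\label{thm:advice}
For every $j\ge3$ there is a reduction with $n$ cells, each blank or holding
one key-value pair, with $K\le(j-1)k$ errors and with
$\lceil\log(n+1)\rceil+\binom nj(u_j+3)$ bits of advice.
\end{theorem}
\begin{proof}
The advice $z(s)$ contains the number of keys of $s$. For each set of $j$
ranks, it also contains the color that Lemma~\ref{lem:cv} gives to the keys of
$s$ having those ranks. To build $T_\zeta(t)$, take the string $s'$ closest to
$t$ among those with $z(s')=\zeta$, breaking ties by a fixed rule. List its
pairs in the order of their keys, followed by blanks. If there is no such
string, the table is blank. In particular $T_{z(s)}(s)$ is the sorted list of
$s$, which determines $s$.

Let $d(s,t)\le k$ and $\zeta=z(s)$. Then $d(s',t)\le k$, so $d(s,s')\le2k$.
The strings $s$ and $s'$ have the same number of keys, say
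$x_1<\cdots<x_p$ and $y_1<\cdots<y_p$. Let $a$ be the number of keys of $s$
that are not keys of $s'$, and let $a'$ be the number of common keys with
different values. Then $2a+a'\le2k$.

Form a directed graph on the ranks, with an arc $i\to i'$ whenever
$x_i=y_{i'}$. All in-degrees and out-degrees are at most one. If
$i\to i'\to i''$, then $i''-i'$ has the same sign as $i'-i$. Hence the only
cycles are the loops at the ranks with $x_i=y_i$, and the other ranks are
partitioned into monotone paths. Each path ends at a rank $i$ such that $x_i$
is not a key of $s'$, so there are $a$ paths.

Suppose that a path contains $j$ ranks $i_1\to\cdots\to i_j$. Then
\[
(y_{i_1},y_{i_2},\ldots,y_{i_j})=(y_{i_1},x_{i_1},\ldots,x_{i_{j-1}}),
\]
and the sequence $y_{i_1},x_{i_1},\ldots,x_{i_j}$ is strictly monotone. Since
the coloring is proper, the keys with ranks $i_1,\ldots,i_j$ have different
colors in $s$ and in $s'$. This contradicts $z(s)=z(s')$. So every path has at
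most $j-1$ ranks, and the two sorted lists differ in at most
$(j-1)a+a'\le(j-1)k$ cells.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $2\le k\le n$, $\sigma\le u$, $b\ge8^n$ and
$\Delta=\log^*u-\log^*b\ge6$. Consider reductions with $b$ bits of advice and
$m$ cells of $\ell$ bits, where $n\le m\le b$ and
$\log(u\sigma)\le\ell=O(\log u)$. The least number of errors of such a
reduction is $\Theta(\min(n,k\Delta))$.
\end{corollary}
\begin{proof}
We have $\log^*(n+m+2b)\le\log^*b+1$. So Theorem~\ref{thm:lower} applies with
$h\ge\min(\lfloor n/\kappa\rfloor,\Delta-4)\ge2$ and gives the lower bound.

For the upper bound, use Theorem~\ref{thm:advice} with $j=\Delta+2$. Then
$u_j\le\tow(\log^*b-2)<\log b$. The advice has at most $n+2^n(\log b+3)$ bits,
which is at most $b$ because $2^n\le b^{1/3}$ and $b\ge64$. The number of
errors is at most $\min(n,(\Delta+1)k)$.
\end{proof}

\section{Concluding remarks}

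The naming $\tau$ does not refer to $n$ or $u$, and the constant in its cost
is small. The large constant hidden in Theorem~\ref{thm:main} and its
preprocessing both come from the sorting network.

The reduction of~\cite{Bel15} does not conflict with Theorem~\ref{thm:lower}.
It sends a hash function of $\Theta(\log u)$ bits, and for advice of that
length the theorem gives no bound.

We have not determined the optimal oblivious reduction for all parameters. In
the range of Corollary~\ref{cor:oblivious}, a factor of up to
$O(1+\log n/\log\log^*u)$ separates our bounds. For tables of exactly $n$
keys, a nearly logarithmic dependence on $n$ is necessary~\cite{Kus23}, but we
do not know whether it must multiply the dependence on $u$ or only add to it.
For universes of size polynomial in $n$ our lower bound says nothing, and we
leave open whether an oblivious reduction with $O(n)$ cells of $O(\log u)$
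bits and $O(k)$ errors exists there.

\end{document}
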